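# Information limits on learned feedback in wide random networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback weights can be learned from perturbations and a global reward, and in linear networks this recovers the true gradient. How far can the idea be taken in non-linear networks? We study networks of large width $n$ and fixed depth and output size, with Gaussian inputs, fixed Gaussian weights and a Lipschitz loss. We bound the fraction of the gradient that any feedback system can explain, even one that sees the whole forward pass. If each of $T$ trials returns a large enough constant number of bits, the best fraction tends to $0$ for $T\ll n$, to an explicit $\alpha<1$ for $n\ll T\ll n^2$, and to $1$ for $T\gg n^2$. The linear direct feedback rule of Lansdell, Prakash and Kording, with small noise and averaged iterates, attains $\alpha$. Thus, on this plateau, neither non-linear feedback nor adaptive perturbations can improve on it. We also consider feedback parameters that are set one layer at a time, from the output down. For normalized odd non-linearities, keeping a fixed fraction of the gradient across $d$ layers then takes $\Theta(\log d)$ bits per synapse. In a linear network a vanishing number suffices.

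## 1 Introduction

A neuron deep in a network cannot improve unless something tells it how its activity affects the loss. Backpropagation supplies this signal through an exact copy of the forward weights, which a brain is unlikely to have. How much must a feedback pathway know about the forward weights, and how long does it take to find out?

Existing proposals span a wide range. Feedback alignment uses fixed random matrices (Lillicrap et al., 2016; Nøkland, 2016). Sign symmetry copies one bit per synapse (Liao et al., 2016), and weight mirrors estimate every weight (Akrout et al., 2019). Lansdell et al. (2020) train the feedback pathway by node perturbation, using the scalar loss. For fixed forward weights, they prove consistency in the last layer of a non-linear network and in all layers of a linear one.

Their Corollary 1 concerns direct feedback, in which one matrix carries the output error to a hidden layer. This matrix is much smaller than the forward weights, yet in a linear network it delivers the exact gradient. They also use direct feedback in non-linear networks on CIFAR, where the corollary does not apply and a gap to backpropagation remains.

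Later work has tried to narrow such gaps. Kang et al. (2026) shape the perturbations, and Lin et al. (2026) make the feedback non-linear. Casnici et al. (2026) prove convergence of another direct rule and bound its error in non-linear networks from above. These results, like the learning curves of Werfel et al. (2005) and the bit counts of Baldi & Sadowski (2016), concern particular rules. They leave open what the best rule could achieve.

Here we prove limits that hold for every feedback function, in wide networks with fixed Gaussian weights and Gaussian inputs. The map from output error to gradient has a part shared by all inputs and a part that varies with the input. The rule of Lansdell et al. learns the first part once the number of trials is much larger than the width $n$. No positive fraction of the second part is available to a system that holds $o(n^2)$ bits about the weights, and this order is sharp. For normalized odd non-linearities, we further show that feedback set layer by layer needs a precision per synapse that grows logarithmically with depth.

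## 2 Feedback with limited information

For an input $x=h^0\in\mathbb R^n$, a network with $N$ hidden layers computes
$$a^l=W^lh^{l-1},\qquad h^l=\sigma(a^l)\in\mathbb R^n,\qquad \hat y=a^{N+1}=W^{N+1}h^N\in\mathbb R^p .$$
Let $e=e^{N+1}=\nabla_{\hat y}L(y,\hat y)$ and $D^l=\operatorname{diag}\sigma'(a^l)$. Backpropagation computes
$$\lambda^l=(W^{l+1})^\top e^{l+1},\qquad e^l=D^l\lambda^l .$$
We fix a layer $1\le i<N$ and put $d=N-i$. Information is measured in nats.

### 2.1 Basic setup

A feedback system has a memory $\theta$, which may depend on the weights. On a fresh example $z=(x,y)$ it outputs an estimate $g$ of $\lambda^i$. We allow $g$ to be any function of $\theta$ and the forward pass $F=(z,a^1,\dots,a^{N+1})$. The fraction of the gradient that it explains is
$$\mathcal A(g)=1-\frac{\mathbb E\|\lambda^i-g\|^2}{\mathbb E\|\lambda^i\|^2},$$
with expectations over weights, memory and example. This is the normalized least squares error against the true gradient. Rescaling $g$ shows that our upper bounds on $\mathcal A$ also bound the squared cosine $(\mathbb E\langle g,\lambda^i\rangle)^2/(\mathbb E\|g\|^2\,\mathbb E\|\lambda^i\|^2)$.

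### 2.2 Learning feedback from rewards

A *reward learner* runs $T$ trials. In each it chooses an example and perturbations, adaptively if it likes. It then receives a discrete message of entropy at most $H$, such as a rounded loss and output error. We give it all weights other than $W^{i+1}$ for free, and call them $V$. Its memory consists of $V$, its random seed and the messages, so
$$I(W^{i+1};\theta\mid V)\le HT. \tag{1}$$

The rule of Lansdell et al. adds noise $c\,\xi^l$, with $\xi^l$ standard Gaussian, to every hidden layer. From the perturbed loss $\tilde L$ it forms $r=(\tilde L-L)/c$, and it updates a matrix $B\in\mathbb R^{p\times n}$ by
$$B_{t+1}=B_t-\eta\,e_t\,(B_t^\top e_t-r_t\xi^i_t)^\top. \tag{2}$$
We take $B_1=0$ and $g=\bar B^\top e$, where $\bar B$ is the mean of $B_1,\dots,B_T$. The *rounded* rule replaces $r_t$ and the two occurrences of $e_t$ by independent unbiased roundings to neighboring integers.

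### 2.3 Learning feedback layer by layer

A memory $\theta=(\theta_{N+1},\dots,\theta_{i+1})$ is *top-down* if each $\theta_l$ is a function of $W^l$, the earlier parts $\theta_{>l}$ and fresh randomness. This includes signs and quantized or noisy copies of the weights. It also includes schemes that store $W^l$ only along the directions in which the feedback from above arrives.

### 2.4 The shared part of the gradient

Let $Q_0$ be the $2\times2$ identity. For $(u,u')\sim\mathcal N(0,Q_{l-1})$, let $Q_l$ be the second moment matrix of $(\sigma(u),\sigma(u'))$, and set
$$\chi_l=\mathbb E\,\sigma'(u)^2,\qquad \kappa_l=\frac{\mathbb E\,\sigma'(u)\sigma'(u')}{\chi_l},\qquad \beta=\prod_{l=i+1}^N\chi_l,\qquad \alpha=\prod_{l=i+1}^N\kappa_l .$$
These are the usual mean-field recursions (Schoenholz et al., 2017). The number $\alpha$ is the limiting correlation between the Jacobians at two independent inputs.

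## 3 Theoretical results

This section summarizes the results. Appendix A has the full statements and proofs. All our lower bounds rest on one inequality, which needs no assumption on the data distribution or the non-linearity.

**Theorem 1 (Informal).** *Let $W^{i+1}$ have independent $\mathcal N(0,1/n)$ entries, independent of the other weights $V$, and let $I=I(W^{i+1};\theta\mid V)$. Let $G$ be the Gram matrix of the errors $e^{i+1}$ on $k<n$ fresh examples. For every $s>0$,*
$$\mathbb E\|\lambda^i-g\|^2\ge b\exp\Big(-\frac{2sI}{nkb}\Big),\qquad b=\Big(1-\frac kn\Big)\frac{\mathbb E\operatorname{tr}\min(G,s)}k .$$

The minimum is applied to each eigenvalue. A small memory can pay for a few large principal components of the error, but not for the bulk.

The remaining results assume Gaussian weights and inputs, a non-affine Lipschitz $\sigma$, and a bounded output error that does not vanish in mean square. The width is large, with $N$ and $p$ fixed.

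**Theorem 2 (Informal).** *Every feedback system has $\mathcal A\le\alpha+C\sqrt{I+n}/n$. Moreover $\mathcal A\le o(1)$ if $I\ll n$, and $\mathcal A$ stays bounded away from $1$ if $I=O(n^2)$.*

**Theorem 3 (Informal).** *For small noise and $T\ge n$, rule (2) achieves $\mathcal A\ge\alpha-C\sqrt{n/T}-C/\sqrt n$. An exhaustive search achieves $\mathcal A\ge1-\varepsilon$ from $C_\varepsilon n^2$ trials. Both need only a constant entropy per trial.*

Together with (1), these give the following.

**Corollary 1.** *Under the same assumptions, for any sufficiently large constant $H$, the supremum of $\mathcal A$ over reward learners tends to*
$$0\ \text{ if } T\ll n,\qquad \alpha\ \text{ if } n\ll T\ll n^2,\qquad 1\ \text{ if } T\gg n^2 .$$
*In the middle range the rounded rule (2) is asymptotically optimal.*

At fixed depth, then, a constant amount of information per synapse is the right scale. For top-down memories this constant must grow with depth.

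**Theorem 4 (Informal).** *Suppose also that $\sigma$ is odd and preserves unit Gaussian variance, and fix $0<\omega<1$. For large $d$, and $n$ large given the depth, the least information that a top-down memory needs for $\mathcal A\ge\omega$ is $\Theta(n^2d\log d)$.*

## 4 Applications

### 4.1 Direct feedback in ReLU networks

For ReLU, the formulas of Cho & Saul (2009) give $\kappa_l=1-\vartheta_{l-1}/\pi$, where
$$\vartheta_0=\pi/2,\qquad \pi\cos\vartheta_l=\sin\vartheta_{l-1}+(\pi-\vartheta_{l-1})\cos\vartheta_{l-1}.$$
For the first hidden layer the plateau is as follows.

| hidden layers $N$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\alpha$ | 0.60 | 0.40 | 0.28 | 0.21 |
| smallest angle to the gradient | 39° | 51° | 58° | 63° |

A direct feedback matrix stored with $O(\log n)$ bits per entry holds $O(n\log n)$ nats. It therefore cannot exceed these values in the wide limit, however long it is trained.

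### 4.2 Would a richer feedback system help?

One might replace $B^\top e$ by a deep network that also reads $h^i$, as synthetic gradients do (Jaderberg et al., 2017). One might also design the perturbations. By Corollary 1, neither gives a non-vanishing gain while $T\ll n^2$.

Theorem 2 also limits systems with richer teaching signals. If each trial reveals the whole gradient at constant precision per coordinate, order $n$ trials are needed to rise above the plateau. Sparse or low-rank layer-wise feedback stored in $o(n^2)$ bits never rises above it, whatever rule trains it.

### 4.3 Is sign congruence enough?

The signs of the weights form a top-down memory with one bit per synapse. In the setting of Theorem 4, their wide-limit alignment tends to zero with depth, however they are decoded. The same holds for any top-down memory with a bounded number of bits per synapse.

For general top-down memories this is an effect of the non-linearity. If $\sigma(u)=u$, let $\theta_{N+1}$ be $W^{N+1}$ and let $\theta_l$ be $\theta_{l+1}W^l$, each rounded to precision $n^{-2}$. This takes $O(n\log n)$ nats per layer, and $g=\theta_{i+1}^\top e$ has $\mathcal A\to1$.

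## 5 Discussion

In wide random networks, the consistency of learned direct feedback does not survive a non-linearity. Nevertheless, the rule is as good as any reward learner over a range of trials whose ends differ by a factor of the width.

The closest result we know concerns function values. Cui et al. (2023) conjectured that learning a deep random network from proportionally many labels reduces to a generalized linear model. Camilli et al. (2025) proved this for $o(n^{3/2})$ independent noisy labels and smooth odd activations. Theorem 2 concerns gradients, allows any $o(n^2)$ nats however they were gathered, and covers ReLU. It also lets the predictor see the forward pass, which would make predicting the output trivial.

Our results have several limits. As in the theorems of Lansdell et al., the forward weights are fixed. Training can align them with the feedback (Refinetti et al., 2021), so we make no claim about final task performance. The count (1) need not hold for rules that read the activity above layer $i$ during training, which include layer-wise node perturbation. The bounds in terms of $I$ still apply to them. The learner that uses $O(n^2)$ trials takes exponential time. Finally, we do not know whether Theorem 4 holds for memories that are not top-down.

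## A Proofs

Except in Theorem 1, we assume the following.

- **A1.** All weights are independent $\mathcal N(0,1/n)$. The numbers $N$ and $p$ are fixed, and $n$ is sufficiently large.
- **A2.** $\sigma$ is $K$-Lipschitz and not affine. We set $\sigma'=0$ where it does not exist.
- **A3.** Fresh examples $(x,y)$ are independent of the weights and memory, and $x$ is standard Gaussian.
- **A4.** $L$ is differentiable in $\hat y$ with $\|\nabla_{\hat y}L\|\le1$, and $\mathbb E\|e\|^2\ge\varepsilon_0>0$.

Constants $C$ may depend on $\sigma,N,p,\varepsilon_0$, but not on $n$, $T$ or the feedback system. For a random $X$, we write $X=O(\epsilon_n)$ if $(\mathbb E\|X\|^q)^{1/q}\le C_q\epsilon_n$ for every $q\ge1$. This notation respects sums, products and conditional expectations. Matrix norms are operator norms unless marked $F$. We use the standard facts that $\|W^l\|=O(1)$ and $\mathbb P(\|W^l\|>3)\to0$.

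### A.1 The basic inequality

The proof combines Shannon's Gaussian rate-distortion bound (Cover & Thomas, 2006, Ch. 10) with Gaussian conditioning (Bolthausen, 2014). Charging many queries to one memory is familiar from random access codes (Nayak, 1999).

**Theorem 1.** *Let $W\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries and be independent of $V$. Let $I=I(W;\theta\mid V)$, and let $z$ be independent of $(W,V,\theta)$. Let a vector $h$ and a diagonal matrix $D$ be functions of $(z,V)$. Let $v$ be a function of $(z,V,Wh)$, and $g$ a function of $(z,V,Wh,\theta)$.*

*Take $k$ independent copies of $z$. Let $G$ be the Gram matrix of $v_1,\dots,v_k$, and let $\Pi$ project onto the orthogonal complement of $h_1,\dots,h_k$. Let $\Sigma$ be the $nk\times nk$ matrix with blocks $G_{tt'}D_t\Pi D_{t'}$. If $s>0$ and $0<b\le\mathbb E\operatorname{tr}\min(\Sigma,s)/(nk)$, then*
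$$\mathbb E\|DW^\top v-g\|^2\ge b\exp\Big(-\frac{2sI}{nkb}\Big).$$

When $D$ is the identity, $\Sigma=G\otimes\Pi$ with $\operatorname{rank}\Pi\ge n-k$. This gives the version in Section 3.

*Proof.* Let $S=(V,(z_t,Wh_t)_{t\le k})$. Then $S$ determines $W(\mathrm{Id}-\Pi)$ and every $v_t$. Given $S$, the matrix $W\Pi$ has the law of $W'\Pi$ for an independent copy $W'$ of $W$. Hence the stacked vector $Z=(D_t\Pi W^\top v_t)_{t\le k}$ is conditionally $\mathcal N(0,\Sigma/n)$. Estimating the $k$ targets amounts to estimating $Z$ from $(S,\theta)$.

By data processing and the chain rule,
$$I(Z;\theta\mid S)\le I(W;\theta\mid S)\le I(W;\theta\mid V,z_1,\dots,z_k)=I .$$
Fix $S$. In an eigenbasis of $\Sigma$, with eigenvalues $s_j$, the coordinates $Z_j$ are independent. So their mutual informations $\iota_j$ with $\theta$ sum to at most that of $Z$, and $\mathbb E\sum_j\iota_j\le I$. Shannon's bound says that any estimate of $Z_j$ has mean squared error at least $(s_j/n)\exp(-2\iota_j)$. Therefore
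$$\mathbb E\|DW^\top v-g\|^2\ge\frac1{nk}\,\mathbb E\sum_j\min(s_j,s)\exp(-2\iota_j).$$
Jensen's inequality with weights $\min(s_j,s)\le s$ gives the claim for the largest allowed $b$. The bound is increasing in $b$. ∎

### A.2 Two examples in one network

The next two lemmas are quantitative forms of standard wide-network calculations (Yang, 2020; see also arXiv:2612.37191). We prove the forms that we need. Primes mark a second example.

First, each $Q_l$ is positive definite. Indeed, if $(u,u')$ has full support and $\sigma$ is continuous and non-constant, then $\sigma(u)$ and $\sigma(u')$ are linearly independent. Hermite expansion shows inductively that the correlation in $Q_l$ lies in $[0,1)$. Since $\sigma'$ is not almost everywhere constant, it also shows that $0\le\kappa_l<1$. Thus $0\le\alpha<1$.

Write $\Phi_f(Q)$ for the mean of $f$ under $\mathcal N(0,Q)$, and $\hat Q_l$ for the Gram matrix of $(h^l,h'^l)$ divided by $n$.

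**Lemma 1.** *For independent examples, $l\le N$, and measurable $f$ of at most quadratic growth,*
$$\frac1n\sum_jf(a^l_j,a'^l_j)=\Phi_f(\hat Q_{l-1})+O(n^{-1/2})=\Phi_f(Q_{l-1})+O(n^{-1/2}).$$
*In particular $\hat Q_l=Q_l+O(n^{-1/2})$.*

*Proof.* We have $\hat Q_0=Q_0+O(n^{-1/2})$. Given layer $l-1$, the pairs $(a^l_j,a'^l_j)$ are independent $\mathcal N(0,\hat Q_{l-1})$. The Marcinkiewicz–Zygmund inequality gives the first equality. Differentiating the Gaussian density shows that $\Phi_f$ is smooth near $Q_{l-1}$. It grows at most linearly, so $|\Phi_f(Q)-\Phi_f(Q_{l-1})|\le C\|Q-Q_{l-1}\|$ for all $Q\succeq0$. Induction on $l$ finishes the proof. ∎

By Markov's inequality, $\hat Q_l$ leaves a fixed neighborhood of $Q_l$ with probability smaller than every power of $1/n$.

Call a vector $v$ *admissible at layer $l$* if it is a function of $(z,a^l,W^{>l},\theta_{>l})$, with $v=O(1)$ and $\langle a^l,v\rangle=O(1)$. Here $\theta$ is a top-down memory, or is absent.

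**Lemma 2.** *Let $v,w$ be admissible at layer $l\ge2$, and put $W=W^l$. Let $z'$ equal $z$ or be independent of it. Let $U$ be a matrix determined by $(z,z',W^{<l})$, with $\|U\|\le M$ for a constant $M$. Then*
$$\langle W^\top v,UW^\top w'\rangle=\frac{\operatorname{tr}U}n\langle v,w'\rangle+\zeta+O(1/n),$$
*where $\zeta=O(n^{-1/2})$ and $\mathbb E\zeta^2\le 2M^2\,\mathbb E[\|v\|^2\|w'\|^2]/n$. Moreover, $D^{l-1}W^\top v$ is admissible at layer $l-1$, and $W^\top v=X+O(n^{-1/2})$ for a vector $X$ with $\mathbb E\sum_jX_j^4\le C/n$.*

*Proof.* Let $P_h$ and $P$ project onto the spans of $h=h^{l-1}$ and of $\{h,h'\}$, and let $\Pi=\mathrm{Id}-P$.

We first show that $PW^\top v=O(n^{-1/2})$. The norm of $P_hW^\top v$ equals $|\langle a^l,v\rangle|/\|h\|$ when $h\ne0$, and is always at most $\|W\|\|v\|$. By Lemma 1 it is $O(n^{-1/2})$. Now condition on $z,z',\theta_{>l}$, the other weights and $a^l$. Then $(P-P_h)W^\top v$ is a centered Gaussian in at most one dimension, with variance $\|v\|^2/n$. This proves the claim, and likewise $PW^\top w'=O(n^{-1/2})$.

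Condition also on $a'^l$. The two projections are now fixed. The vectors $X=\Pi W^\top v$ and $Y=\Pi W^\top w'$ are centered and jointly Gaussian. Their covariances are $\|v\|^2\Pi/n$ and $\|w'\|^2\Pi/n$, and their cross-covariance is $\langle v,w'\rangle\Pi/n$. Hence each term of the inner product that contains $PW^\top v$ or $PW^\top w'$ is $O(1/n)$.

The remaining term $\langle X,UY\rangle$ has conditional mean $\langle v,w'\rangle\operatorname{tr}(U\Pi)/n$, and $|\operatorname{tr}(UP)|\le2M$. Let $\zeta$ be its centered part. Wick's formula gives the variance bound. The higher moments follow because $\zeta$ is a quadratic polynomial in Gaussians.

Finally, $D^{l-1}a^{l-1}=O(\sqrt n)$ is fixed by the conditioning. Its inner products with $X$ and with $PW^\top v$ are therefore $O(1)$, which gives admissibility. Each $X_j$ has conditional variance at most $\|v\|^2/n$, which gives the fourth moment bound. ∎

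The basis vectors of $\mathbb R^p$ and the error $e$ are admissible at layer $N+1$. Apply Lemma 2 repeatedly with $U=D^{l-1}D'^{l-1}$ or $U=\mathrm{Id}$, and evaluate the traces by Lemma 1. For $J=\partial\hat y/\partial h^i$, and also for $J=\partial\hat y/\partial a^{i+1}$, we get
$$JJ^\top=\beta\,\mathrm{Id}+O(n^{-1/2}),\qquad JJ'^\top=\alpha\beta\,\mathrm{Id}+O(n^{-1/2}) \tag{3}$$
for independent examples. In particular $\mathbb E\|\lambda^i\|^2=\beta\,\mathbb E\|e\|^2+O(n^{-1/2})$.

### A.3 The plateau

**Theorem 2.** *Assume A1–4. Let $V$ be the weights other than $W^{i+1}$, let $I=I(W^{i+1};\theta\mid V)$, and let $g$ be any function of $(\theta,V,F)$. Then*
$$\mathcal A\le\alpha+C\frac{\sqrt{I+n}}n,\qquad \mathcal A\le 1-C^{-1}\exp(-CI/n^2),\qquad \mathcal A\le C\Big(\frac In+\frac1{\sqrt n}\Big).$$

*Proof.* Apply Theorem 1 with $v=e^{i+1}$, $D=\mathrm{Id}$ and $s=2\beta$. By (3),
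$$G=\alpha\beta\,\big(\langle e_t,e_{t'}\rangle\big)_{t,t'}+G_0,\qquad G_0=(1-\alpha)\beta\operatorname{diag}(\|e_t\|^2)+\Delta,$$
where every entry of $\Delta$ is $O(n^{-1/2})$. Thus $G\succeq G_0$ and $G_0-\beta\,\mathrm{Id}\preceq\Delta$.

For real $u$ we have $\min(u,2\beta)\ge u-(u-\beta)_+^2/(4\beta)$. Monotonicity of eigenvalues now gives
$$\operatorname{tr}\min(G,2\beta)\ge\operatorname{tr}\min(G_0,2\beta)\ge\operatorname{tr}G_0-\frac{\|\Delta\|_F^2}{4\beta}.$$
Since $\mathbb E\|\Delta\|_F^2\le Ck^2/n$, we may take
$$b=(1-\alpha)\,\mathbb E\|\lambda^i\|^2-C\big(n^{-1/2}+k/n\big)$$
whenever this is positive and $k<n$. The squared error is then at least $b-4\beta I/(nk)$, a bound that also holds trivially when $b\le0$.

The choice $k=\lceil\sqrt{I+1}\,\rceil$ proves the first inequality, which is trivial if this $k$ is at least $n$. The choice $k=\lfloor\gamma n\rfloor$, for a small constant $\gamma$, proves the second. For the third, take $k=1$ and keep the shared term. Then $G=\beta\|e\|^2+O(n^{-1/2})$, so we may take $b=\mathbb E\|\lambda^i\|^2-Cn^{-1/2}$. ∎

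**Theorem 3.** *Assume A1–4. There are a constant $H_0$ and a noise level $c_0(n)>0$ such that the following hold for $0<c\le c_0(n)$.*

*(a) For $T\ge n$ and $\eta=(nT)^{-1/2}$, rule (2) on fresh examples, rounded or not, has $\mathcal A\ge\alpha-C\sqrt{n/T}-C/\sqrt n$. The rounded messages have entropy at most $H_0$.*

*(b) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $n$, any $T\ge C_\varepsilon n^2$ of these rounded trials suffice to learn a function $g(h^i,e)$ with $\mathcal A\ge1-\varepsilon$.*

*Proof.* Let $r_0=\sum_{l=1}^N\langle\lambda^l,\xi^l\rangle$, which is $O(1)$. Unless some $h^l$ vanishes, $\sigma$ is almost surely differentiable at every pre-activation, and so $r\to r_0$ as $c\to0$. The exceptional event has probability smaller than every power of $1/n$. By the Lipschitz assumptions, $\sup_c|r|=O(\sqrt n)$. We can therefore choose $c_0(n)$ so that $\mathbb E|r-r_0|^4\le n^{-2}$.

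Let $\lambda_c$ be the mean of $r\xi^i$ over the perturbations. Bessel's inequality gives $\mathbb E\|\lambda_c-\lambda^i\|^2\le1/n$. The rounded reward $\bar r$ is an integer with $\mathbb E\bar r^4\le C$, and the rounded errors $e^{(1)},e^{(2)}$ lie in $\{-1,0,1\}^p$. This bounds the entropy of a message by a constant.

(a) Given the weights, let $R(B)=\mathbb E_z\|B^\top e-\lambda_c\|^2$. Let $J=\partial\hat y/\partial h^i$ and $\bar J=\mathbb E_xJ$. By (3),
$$(J-\bar J)(J-\bar J)^\top=(1-\alpha)\beta\,\mathrm{Id}+O(n^{-1/2}),$$
so $\mathbb ER(\bar J)=(1-\alpha)\,\mathbb E\|\lambda^i\|^2+O(n^{-1/2})$.

With or without rounding, the update direction in (2) has conditional mean $\frac12\nabla R(B_t)$. Its mean square is at most $C(\delta_t+n)$, where $\delta_t=\mathbb E\|B_t-\bar J\|_F^2$. Convexity gives
$$\delta_{t+1}\le\delta_t-\eta\,\mathbb E[R(B_t)-R(\bar J)]+C\eta^2(\delta_t+n).$$
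Since $R\ge0$, $\delta_1\le C$ and $\eta^2T=1/n$, this implies $\delta_t\le C(1+\eta T)$ for $t\le T$. Summing over $t$ and using convexity again,
$$\mathbb E[R(\bar B)-R(\bar J)]\le\frac C{\eta T}+C\eta(n+\eta T)\le C\sqrt{n/T}+C/n .$$
Replacing $\lambda_c$ by $\lambda^i$ costs at most $C/\sqrt n$.

(b) We build a finite class of candidate Jacobians. Choose a Lipschitz $\phi$ with $|\phi|\le K$ and $\mathbb E|\phi(u)-\sigma'(u)|^4\le\delta$ for each of the Gaussians $u$ in Section 2.4. For each layer above $i$, take a $\delta'$-net, in operator norm, of the matrices of norm at most $3$. By the volume bound it needs at most $(1+6/\delta')^{n^2}$ elements.

A choice of net matrices $\hat W^l$ defines pre-activations $\hat a^l$ from $h^i$, and the candidate
$$\hat J(h^i)=\hat W^{N+1}\hat D^N\hat W^N\cdots\hat D^{i+1}\hat W^{i+1},\qquad\hat D^l=\operatorname{diag}\phi(\hat a^l).$$
All candidates satisfy $\|\hat J\|\le C$.

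Some candidate is accurate. Restrict to the event that all $\|W^l\|\le3$, since its complement contributes $o(1)$, and take the nearest net matrices. Then $\|\hat a^l-a^l\|\le C\delta'(\|h^i\|+\sqrt n)$. By Lemma 1,
$$\frac1n\,\mathbb E\sum_j(\hat D^l-D^l)_{jj}^4\le C\big(\delta+\operatorname{Lip}(\phi)^2\delta'^2\big)+o(1).$$
The last claim of Lemma 2 and Cauchy–Schwarz bound $\mathbb E\|(\hat D^l-D^l)\lambda^l\|^2$ by $C$ times the square root of this quantity, plus $o(1)$. Telescoping the product gives
$$\|\hat J^\top e-\lambda^i\|\le C\delta'+C\sum_{l=i+1}^N\|(\hat D^l-D^l)\lambda^l\|.$$
Its mean square is as small as we like if we choose first $\delta$ and then $\delta'$ small.

The learner clips $\bar r_t$ to $[-M,M]$, calls the result $\check r_t$, and picks the candidate minimizing the average of
$$\langle\hat J^\top e^{(1)}_t,\hat J^\top e^{(2)}_t\rangle-2\check r_t\langle\xi^i_t,\hat J^\top e^{(1)}_t\rangle,\qquad \hat J=\hat J(h^i_t).$$
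Given the weights, these terms are independent and subgaussian with constant $CM$, for $M\ge1$. Without clipping, their mean is $\mathbb E_z\|\hat J^\top e-\lambda_c\|^2-\mathbb E_z\|\lambda_c\|^2$. Since $|\bar r-\check r|\le\bar r^2/M$, clipping changes the mean by at most $C\,\mathbb E[\bar r^4\mid\text{weights}]^{1/2}/M$, uniformly over candidates.

By the subgaussian maximal inequality, the expected excess error over the best candidate is at most
$$C/M+CM\sqrt{n^2\log(1+6/\delta')/T}.$$
Choose $M$ large, and then $T/n^2$ large. ∎

### A.4 The cost of depth

**Theorem 4.** *Assume A1–4, that $\sigma$ is odd, and that $\mathbb E\sigma(u)^2=1$ for standard Gaussian $u$. Let $I_{\rm tot}$ be the mutual information between $\theta$ and all the weights.*

*(a) For $0<\omega<1$ there are $b_0,C_0>0$, depending only on $\sigma,\omega,\varepsilon_0$, with the following property. For $d\ge2$ and $n$ large given $N$ and $p$, every top-down memory for which some $g(\theta,F)$ has $\mathcal A\ge\omega$ satisfies*
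$$I_{\rm tot}\ge\frac{(d-1)n^2}{C_0}\log\frac{b_0(d-1)}5 .$$

*(b) For $0<\delta<1$ there is a top-down memory with $I_{\rm tot}=\frac12(dn^2+pn)\log(1/\delta)$ that achieves $\mathcal A\to(1-\delta)^{d+1}$.*

Taking $\delta=(1-\omega)/(2d+2)$ in (b) matches the order of (a).

*Proof.* Here every $Q_l$ is the identity, $\chi_l=\chi$, and $\kappa_l=\kappa=\mu^2/\chi$ with $\mu=\mathbb E\sigma'(u)$. Put $\beta_l=\chi^{N+1-l}$ and $\Gamma=K^2/\chi\ge1$. The chain rule gives $I_{\rm tot}=\sum_lI_l$, where $I_l=I(W^l;\theta_l\mid\theta_{>l})$. For (a), we show that the best estimate loses a definite amount in every pair of adjacent layers.

*Step 1: the best estimate is computed layer by layer.* Apply Bayes' rule to each pair $(W^l,\theta_l)$ given $\theta_{>l}$. This shows that the weight matrices are independent given $\theta$, and that the law of $W^l$ depends only on $\theta_{\ge l}$. Now reveal $z,a^1,a^2,\dots$ in order. Each $a^l$ is a function of $W^l$ and what is already known. So the matrices remain independent given $(\theta,F)$, and $M^l=\mathbb E[W^l\mid\theta,F]$ depends only on $(\theta_{\ge l},h^{l-1},a^l)$.

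Let $\hat e^l=\mathbb E[e^l\mid\theta,F]$ and $\bar e^l=D^l(W^{l+1})^\top\hat e^{l+1}$. By independence,
$$\hat e^l=D^l(M^{l+1})^\top\hat e^{l+1}=\mathbb E[\bar e^l\mid\theta,F].$$
Thus $\hat e^l$ is a function of $(z,a^l,W^{>l},\theta_{>l})$. It inherits the bounds required for admissibility from $e^l$ by Jensen's inequality, and likewise $\|\hat e^l\|^2\le\beta_l+O(n^{-1/2})$. By Lemma 2, $\bar e^l$ is admissible too.

Set $\nu_l=\mathbb E\|\hat e^l\|^2/\beta_l$ and $\ell_l=\mathbb E\|\bar e^l-\hat e^l\|^2/\beta_l$. Lemma 2 and orthogonality give
$$\nu_l=\nu_{l+1}-\ell_l+o(1)\quad(i<l\le N),\qquad\nu_{N+1}\le1 .$$
The best estimate of $\lambda^i$ is the conditional mean of $(W^{i+1})^\top\hat e^{i+1}$. Its mean square is at most $\beta\nu_{i+1}+o(1)$. Hence $\mathcal A\ge\omega$ implies
$$\nu_l\ge\omega\varepsilon_0-o(1)\ \text{ for all } l>i,\qquad\sum_{l=i+1}^N\ell_l\le1+o(1). \tag{4}$$

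*Step 2: each non-linearity spreads the signal.* Fix $i+2\le l\le N$. Let $m(q)=\mathbb E\sigma'(\sqrt q\,u)$, and for example $t$ put $m_t=m(\|h^{l-1}_t\|^2/n)=\mu+O(n^{-1/2})$.

For $f(u,u')=\sigma'(u)\sigma'(u')$, the function $\Phi_f(Q)$ is even in $Q_{12}$ because $\sigma'$ is even. Near the identity it therefore differs from $m(Q_{11})m(Q_{22})$ by at most $CQ_{12}^2$. So for $t\ne t'$, Lemma 1 gives
$$\operatorname{tr}(D^l_tD^l_{t'})/n=m_tm_{t'}+\zeta'+O(1/n).$$
Here $\zeta'=O(n^{-1/2})$ is a centered average of $n$ conditionally independent terms, and $\mathbb E\zeta'^2\le K^4/n$.

Let $G$ be the Gram matrix of $\bar e^l/\sqrt{\beta_l}$ on $k=\lfloor n/(2\Gamma)\rfloor$ examples, and define
$$(G_0)_{tt'}=G_{tt'}-m_tm_{t'}\langle\hat e^{l+1}_t,\hat e^{l+1}_{t'}\rangle/\beta_l .$$
We have subtracted a Gram matrix, so $G\succeq G_0$. By Lemma 2, an off-diagonal entry of $\beta_lG_0$ equals $\zeta+\zeta'\langle\hat e^{l+1}_t,\hat e^{l+1}_{t'}\rangle+O(1/n)$. Treating the diagonal by the same lemma, we obtain
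$$\mathbb E(G_0)_{tt'}^2\le\frac{6\Gamma^2+o(1)}n\quad(t\neq t'),\qquad(G_0)_{tt}=(1-\kappa)\frac{\|\hat e^{l+1}_t\|^2}{\beta_{l+1}}+O(n^{-1/2}).$$
The leading constants do not depend on depth. In particular $\mathbb E\|G_0\|_F^2\le5\Gamma k$ for large $n$.

*Step 3: a spread signal is expensive to pass on.* Apply Theorem 1 with $W=W^l$, memory $\theta_l$, and
$$v=\bar e^l/\sqrt{\beta_l},\qquad D=D^{l-1}/\sqrt\chi,\qquad g=\hat e^{l-1}/\sqrt{\beta_{l-1}}.$$
Let $V$ consist of $\theta_{>l}$ and the other weights. Because the memory is top-down, $V$ is independent of $W^l$ and $I(W^l;\theta_l\mid V)=I_l$.

Replacing $G$ by $G_0$ in $\Sigma$ gives a matrix $\Sigma_0\preceq\Sigma$. We have $\|D_t\|^2\le\Gamma$, and
$$\operatorname{tr}(D_t\Pi D_t)\ge\operatorname{tr}D_t^2-\Gamma k\ge n/2+O(\sqrt n).$$
Put $b_0=(1-\kappa)\omega\varepsilon_0/4$. Step 2 and (4) give
$$\mathbb E\operatorname{tr}\Sigma_0\ge(2b_0-o(1))\,nk,\qquad\mathbb E\|\Sigma_0\|_F^2\le\Gamma^2n\,\mathbb E\|G_0\|_F^2\le5\Gamma^3nk .$$
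Use $\min(u,s)\ge u-u^2/(4s)$ with $s=2\Gamma^3/b_0$. For large $n$,
$$\mathbb E\operatorname{tr}\min(\Sigma,s)\ge\mathbb E\operatorname{tr}\min(\Sigma_0,s)\ge b_0nk .$$
Since $k\ge n/(3\Gamma)$, Theorem 1 bounds the squared error below by $b_0\exp(-C_0I_l/n^2)$, where $C_0=12\Gamma^4/b_0^2$.

On the other hand,
$$D^{l-1}(W^l)^\top\bar e^l-\hat e^{l-1}=D^{l-1}(W^l)^\top(\bar e^l-\hat e^l)+(\bar e^{l-1}-\hat e^{l-1}).$$
The vector $\bar e^l-\hat e^l$ is admissible, so Lemma 2 bounds the same squared error above. We obtain
$$b_0\exp(-C_0I_l/n^2)\le2\ell_l+2\ell_{l-1}+o(1).$$
Sum over the $d-1$ values of $l$. By (4), the right side sums to at most $5$ for large $n$. By convexity, the left side sums to at least $b_0(d-1)\exp\big(-C_0I_{\rm tot}/((d-1)n^2)\big)$. This proves (a).

For (b), let $\theta_l=(1-\delta)W^l+\sqrt{\delta(1-\delta)}\,\tilde W^l$, where $\tilde W^l$ is an independent copy of $W^l$. This Gaussian channel carries $\frac12\log(1/\delta)$ nats per entry. Use the $\theta_l$ as feedback matrices:
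$$\tilde e^{N+1}=e,\qquad\tilde e^l=D^l\theta_{l+1}^\top\tilde e^{l+1},\qquad g=\theta_{i+1}^\top\tilde e^{i+1}.$$
Lemma 2 handles the part from $W^l$. The part from $\tilde W^l$ is conditionally an isotropic Gaussian vector, so each $\tilde e^l$ is admissible. Up to $O(n^{-1/2})$, each of the $d+1$ matrices multiplies both $\langle\tilde e,e\rangle$ and $\|\tilde e\|^2$ by $1-\delta$, and each $D^l$ multiplies them by $\chi$. Hence $\mathbb E\langle g,\lambda^i\rangle$ and $\mathbb E\|g\|^2$ both equal $(1-\delta)^{d+1}\,\mathbb E\|\lambda^i\|^2+o(1)$. ∎

### A.5 Discussion of assumptions

- **A1.** This is the usual initialization, and a gain can be absorbed into $\sigma$. The width tends to infinity before the depth grows.
- **A2.** ReLU, tanh and the sigmoid all qualify. Theorem 4 covers a rescaled tanh, but not ReLU.
- **A3.** The labels may depend on the inputs in any way. For low-dimensional inputs Theorem 1 still holds, but the spectrum of $G$ changes and the plateau need not persist.
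- **A4.** After rescaling, this covers softmax cross-entropy, and squared error with sigmoid outputs and bounded labels.
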